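# A corridor method with polylogarithmic complexity for nonsmooth convex stochastic storage problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex stochastic control problems in continuous time and in a general filtration, where the state is the integral of the control. Work is measured by the total dimension of the Backward Stochastic Differential Equations (BSDEs) to be solved, each being solved exactly.

For a scalar state we assume bounded controls, locally bounded costs that are Lipschitz in the state, and a bound on the coupling between state and control. The last condition always holds for the sum of a control cost and a state cost. We show that dynamic programming on a geometric mesh attached to the current trajectory multiplies the optimality gap by at most $7/8$, up to a prescribed tolerance. No differentiability, strong convexity or line search is needed. An $\varepsilon$-optimal control, with a certificate, is obtained from BSDEs of total dimension $O(\log^3(1/\varepsilon))$.

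The same order holds in higher dimension when the cost is a smooth strongly convex term plus nonsmooth terms which either separate over coordinates or depend on fixed linear forms of the state. In the separable case the constant is polynomial in the dimension. If the state can be held still, the bounds extend to almost sure state constraints given by a fixed interval, box or polytope, respectively, with the initial state in its interior.

## 1 Introduction

This paper concerns the computation, to high accuracy, of solutions of

$$
\left.\begin{aligned}
&\mathcal J(u):=\mathbb E\Big[\int_0^T l_t(\omega,X^u_t,u_t)\,\mathrm dt+\Psi(\omega,X^u_T)\Big]\\
&\text{s.t. } X^u_t=\int_0^t u_s\,\mathrm ds,\qquad u_t\in\mathcal U_t(\omega)
\end{aligned}\right\}\longrightarrow\min_u, \tag{1.1}
$$

with convex random costs and an arbitrary filtration. This is the basic model of a battery, a reservoir or a swing contract.

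Gobet and Grangereau [GG22] solved the unconstrained scalar problem by Newton's method. Each iteration needs a few scalar BSDEs and no discretization of the state space. Their theory requires strong convexity and Lipschitz second derivatives. It therefore excludes linear prices, kinks, and power and capacity limits; their battery application leaves the state of charge unconstrained. We show that a small number of BSDEs still suffices when these features are present.

**State of the art for nonsmooth and constrained problems.** Dynamic programming leads to a first-order backward stochastic PDE [BD16], and a mesh of the state space turns it into one scalar BSDE per node. The error of a fixed mesh is polynomial in the spacing, even for smooth data [KF87]. For example, let $T=1$, $\mathcal U=[0,1]$, $l=0$ and $\Psi(x)=|x-\xi|$, with $\xi$ uniform on $[0,1]$ and known at time $0$. The optimal value is $0$, while the value computed on any $m$ fixed nodes is at least $1/(4m)$.

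In discrete time, the approximation schemes of [Hal+14; HN19] and the bounds for dual dynamic programming in [Lan22; BG26] involve powers of $1/\varepsilon$, and they deteriorate with the number of stages. Gradient and mirror descent methods converge geometrically under smoothness in the state and strong convexity or regularization [RSZ23; Ker+24]. We know of no earlier bound polylogarithmic in $1/\varepsilon$ for (1.1) with nonsmooth state costs or almost sure state constraints.

**Preliminary on the method in $\mathbb R$.** Let $f$ be convex, with a minimizer at a distance between $\rho$ and $1$ from the current point $x$. One of the $O(\log(1/\rho))$ points $x\pm2^j\rho$ lies between $x$ and the minimizer, at least halfway. Moving there halves the optimality gap, whatever the regularity of $f$.

In (1.1), the distance to an optimal trajectory depends on $(t,\omega)$ and may cross the mesh very many times. Motion on a mesh creates numerical diffusion, and a small displacement across a kink can cost more than the whole gap. The main work is to show that these errors do not accumulate.

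**Contributions.** The assumptions for a scalar state are listed in Section 2. They involve a bound $\Lambda$ on the costs and their Lipschitz constants in $x$, and a coupling constant $\beta$, which is $0$ for costs $h_t(u)+k_t(x)$. We normalize the horizon and the control bound to $1$.

1. One step of the method multiplies the gap by at most $7/8$, up to a tolerance. A computable decrement provides a stopping rule. Accuracy $\varepsilon$ is reached with BSDEs of total dimension
$$C(1+\beta)\log^3\big(2(1+\beta)\Lambda/\varepsilon\big),$$
where $C$ is universal (Theorem 3.4).
2. The key is a pathwise rounding result (Theorem 3.3). A Markov chain on the mesh can collect a quarter of the gain of any one-sided deviation, up to the tolerance, however much that deviation oscillates.
3. The order $\log^3(1/\varepsilon)$ persists in dimension $d$ for a smooth strongly convex cost plus separable or ridge-type nonsmooth terms (Theorem 4.1). It also persists under the corresponding hard state constraints, if the zero control is admissible and the initial state is interior (Corollary 4.2).

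As in the convergence theory of [GG22], BSDEs are solved exactly. Their components are coupled in tridiagonal systems, and time discretization and regression are not analysed.

Several ingredients are classical. Dynamic programming in a corridor around a trial trajectory goes back to [Hei+71], and the upwind chain is that of [KD01]. Geometric sets of breakpoints appear in [Hal+14], and scaling methods for finite-dimensional separable problems in [HS90]. Section 4 combines the scalar theorem with subspace correction [TX02] and conformal decompositions [Roc69].

**Organization of the paper.** Section 2 gives the assumptions. Section 3 defines the method and proves its convergence. Section 4 treats several storages and state constraints. The longer proofs are in Section 5.

**Notations.** The filtered space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfies the usual conditions, $\mathcal P$ is the predictable $\sigma$-field, and $\mathbb E_t=\mathbb E[\cdot\,|\mathcal F_t]$. We omit $\omega$. We write $y_\pm=\max(\pm y,0)$, $\operatorname{sgn}(0)=0$ and $\langle p,\varphi\rangle=\sum_jp^j\varphi^j$. The letter $C$ denotes universal constants.

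## 2 Control problem: assumptions and examples

### 2.1 Assumptions

In Sections 2 and 3 the state is scalar. The set $\mathcal U_t\subset[-U,U]$ is a nonempty closed interval with predictable endpoints. Let $\mathcal A$ be the set of predictable processes with $u_t\in\mathcal U_t$, and put
$$\mathcal G(u):=\mathcal J(u)-\inf_{\mathcal A}\mathcal J .$$

**(Conv)** The function $l$ is $\mathcal P\otimes\mathcal B(\mathbb R^2)$-measurable, and $l_t$ is convex and continuous on $\mathbb R\times\mathcal U_t$. The function $\Psi$ is $\mathcal F_T\otimes\mathcal B(\mathbb R)$-measurable and convex.

**(Bd)** For $|x|\le4UT$ and $u\in\mathcal U_t$, the functions $l_t$ and $\Psi$ are bounded in absolute value by a constant $\Lambda\ge1$ and are $\Lambda$-Lipschitz in $x$.

**(Cpl)** There is a constant $\beta\ge0$ with the following property. For all real $x,z,w$, with $y:=\beta|z|\operatorname{sgn}(w)$,
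$$
l_t(x+z,u+y)+l_t(x,u+w)\le l_t(x,u)+l_t(x+z,u+y+w) \tag{2.1}
$$
whenever $u$ and $u+y+w$ belong to $\mathcal U_t$.

Condition **(Cpl)** says that the effect of a state shift $z$ on the marginal cost of control can be offset by a control shift of size $\beta|z|$.

Rescaling time, state and control reduces the problem to $T=U=1$. This replaces $\beta$ by $\beta T$ and $\Lambda$ by $\Lambda(1+T)(1+UT)$. **From Section 3 on, scalar problems are normalized in this way.** Affine dynamics can be brought to the form (1.1) as in [GG22, Remark 2.1], taking the velocity as the control.

### 2.2 Examples

Inequality (2.1) is stable under sums. By convexity in $u$, it remains true when $\beta$ is increased. It holds in the following cases.

* Any cost $h_t(u)+k_t(x)$ satisfies it with $\beta=0$.
* A cost $h_t(u-c_t(x))$ satisfies it if $h_t$ is convex and $c_t$ is $\beta$-Lipschitz. Indeed, $y-c_t(x+z)+c_t(x)$ has the sign of $w$ when $w\ne0$, and a convex function has increasing increments. This covers penalties on rate limits that depend on the stored volume.
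* Suppose that $l_t$ is $\mu$-strongly convex in $u$ and that $\partial_ul_t$ is $K$-Lipschitz in $x$. Then $\beta=K/\mu$ works, since $\partial_ul_t(x+z,u+\beta|z|)\ge\partial_ul_t(x,u)$. This covers costs of the kind considered in [GG22].

## 3 The corridor method

### 3.1 Definition of the corridor step

Fix a tolerance $\rho\in(0,1/10]$ and set
$$
a:=24\log\frac{10^5(1+\beta)}{\rho^2},\qquad \delta:=\frac1{48(1+\beta)a},\qquad g_j:=\rho e^{\delta j}\quad(j\in\mathbb Z). \tag{3.1}
$$
The numerical constants are not optimized. The mesh is indexed by
$$I:=\{j:\rho/2\le g_j\le1\},\qquad |I|\le1+\delta^{-1}\log(2/\rho).$$

Let $q_0^j:=\frac13 2^{-|j|}$, and let $\pi$ be the law $q_0$ conditioned on $I$. Summing two geometric series gives
$$
\sum_{j\in\mathbb Z}q_0^je^{\lambda j}=\frac1{5-4\cosh\lambda}\in\Big[1,\frac54\Big]\qquad\text{for }|\lambda|\le\frac14. \tag{3.2}
$$
Since $q_0(I)\ge2/3$, we have $\langle\pi,g\rangle\le2\rho$.

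A velocity $v$ at node $j$ is realized by jumps to a neighbouring node, with generator
$$
A_j^v\varphi:=v_+\frac{\varphi^{j+1}-\varphi^j}{g_{j+1}-g_j}+v_-\frac{\varphi^{j-1}-\varphi^j}{g_j-g_{j-1}}.
$$
In particular $A_j^vg=v$.

Let $u\in\mathcal A$ be the current control and $X=X^u$. We place one copy of the mesh above $X$ and one below. For each sign, define
$$
\begin{aligned}
\phi_t^\pm(z,v)&:=l_t(X_t\pm z,u_t\pm v)-l_t(X_t,u_t),\\
\psi^\pm(z)&:=\Psi(X_1\pm z)-\Psi(X_1),\\
\mathcal V_t^\pm&:=\pm(\mathcal U_t-u_t).
\end{aligned}
$$
The interval $\mathcal V_t^\pm$ contains $0$ and lies in $[-2,2]$. Put $\mathcal V_t^{\pm,j}:=\mathcal V_t^\pm$ at interior nodes. At the lowest node keep only the nonnegative velocities, and at the highest only the nonpositive ones.

A *mesh strategy* is a family $v=(v^j)_{j\in I}$ of predictable processes with $v_t^j\in\mathcal V_t^{\pm,j}$. Its law $p_t$ is the probability on $I$ that solves, path by path, the linear ODE
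$$
p_0=\pi,\qquad\frac{\mathrm d}{\mathrm dt}\langle p_t,\varphi\rangle=\sum_jp_t^j\,A_j^{v_t^j}\varphi\quad\text{for all }\varphi. \tag{3.3}
$$
Its cost is
$$
\mathcal C^\pm(v):=\mathbb E\Big[\int_0^1\sum_jp_t^j\phi_t^\pm(g_j,v_t^j)\,\mathrm dt+\sum_jp_1^j\psi^\pm(g_j)\Big].
$$

**Definition 3.1 (Corridor step).** For each sign, solve the BSDE of dimension $|I|$
$$
V_t^{\pm,j}=\mathbb E_t\Big[\psi^\pm(g_j)+\int_t^1\min_{v\in\mathcal V_s^{\pm,j}}\big\{\phi_s^\pm(g_j,v)+A_j^vV_{s-}^\pm\big\}\,\mathrm ds\Big],\qquad j\in I. \tag{3.4}
$$
Let $v^{\pm,j}$ be the smallest minimizer in (3.4), let $p^\pm$ be the law of $v^\pm$, and let $\Delta^\pm:=\sum_jp^{\pm,j}v^{\pm,j}$. The *corridor step* and the *decrement* at $u$ are
$$
\mathcal Su:=u+\tfrac12(\Delta^+-\Delta^-),\qquad\mathcal D(u):=-\mathbb E\langle\pi,V_0^++V_0^-\rangle .
$$

The chain is never simulated. Only its law is used, so $\mathcal Su$ is predictable for the original filtration.

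### 3.2 Interpretation and quality of the step

The first result says that (3.4) solves the control problem on the mesh, and that averaging loses almost nothing.

**Proposition 3.2.** *Suppose that **(Conv)** and **(Bd)** hold. Then (3.4) has a unique bounded càdlàg solution, and*
$$\mathbb E\langle\pi,V_0^\pm\rangle=\mathcal C^\pm(v^\pm)=\min_v\mathcal C^\pm(v).$$
*Moreover $u\pm\Delta^\pm\in\mathcal A$, and*
$$
\mathcal J(u\pm\Delta^\pm)-\mathcal J(u)\le\mathbb E\langle\pi,V_0^\pm\rangle+4\Lambda\rho. \tag{3.5}
$$

See Section 5.1 for the proof. The next theorem goes in the converse direction, from controls to mesh strategies.

**Theorem 3.3 (Rounding).** *Suppose that **(Conv)**, **(Bd)** and **(Cpl)** hold. Let $u'\in\mathcal A$ and $Z:=X^{u'}-X^u$. For each sign there is a mesh strategy $v$ such that*
$$
\mathcal C^\pm(v)\le\frac14\Big[\mathcal J\big(u+(u'-u)\mathbf 1_{\{\pm Z>0\}}\big)-\mathcal J(u)\Big]+4\Lambda\rho. \tag{3.6}
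$$

The proof occupies Section 5.2. For fixed $\beta$, the largest cell has width of order $1/\log(1/\rho)$, yet the additive error is of order $\rho$. A consistency estimate for the upwind scheme would not give this.

### 3.3 Global convergence and stopping criterion

> **Algorithm 1** Corridor method
>
> Inputs: $u\in\mathcal A$, $\varepsilon\in(0,1]$. Set $\rho=\varepsilon/(128\Lambda)$.
>
> 1. Solve the two systems (3.4) and compute $\mathcal D(u)$.
> 2. If $\mathcal D(u)\le\varepsilon/8$, return $u$.
> 3. Solve the two ODEs (3.3), replace $u$ by $\mathcal Su$, and go to 1.

**Theorem 3.4.** *Suppose that **(Conv)**, **(Bd)** and **(Cpl)** hold, with $T=U=1$.*

1. *For every $\rho\in(0,1/10]$ and $u\in\mathcal A$, we have $\mathcal Su\in\mathcal A$ and*
$$
\mathcal G(u)\le4\mathcal D(u)+32\Lambda\rho,\qquad\mathcal J(\mathcal Su)\le\mathcal J(u)-\tfrac12\mathcal D(u)+4\Lambda\rho. \tag{3.7}
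$$
*Consequently,*
$$
\mathcal G(\mathcal Su)\le\tfrac78\,\mathcal G(u)+8\Lambda\rho. \tag{3.8}
$$
2. *From any initial control, Algorithm 1 stops after at most $2+24\log(128\Lambda/\varepsilon)$ iterations and returns a control with $\mathcal G(u)\le\varepsilon$. The total dimension of the BSDEs solved is at most*
$$C(1+\beta)\log^3\big(2(1+\beta)\Lambda/\varepsilon\big).$$

*Proof.* 1. The control $\mathcal Su$ is the midpoint of $u+\Delta^+$ and $u-\Delta^-$. It is therefore admissible, and convexity together with (3.5) gives the second inequality in (3.7).

Take $u'\in\mathcal A$. The Lipschitz path $Z$ has zero derivative almost everywhere on $\{Z=0\}$. The two controls in (3.6) have states $X+Z_+$ and $X-Z_-$. At almost every time, one of these state-control pairs equals $(X^{u'},u')$ and the other equals $(X,u)$. The same is true of the terminal states. Hence the two brackets in (3.6) add up to $\mathcal J(u')-\mathcal J(u)$, and Proposition 3.2 yields
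$$-\mathcal D(u)\le\tfrac14[\mathcal J(u')-\mathcal J(u)]+8\Lambda\rho.$$
Taking the infimum over $u'$ proves the first inequality in (3.7). Eliminating $\mathcal D(u)$ gives (3.8).

2. Here $32\Lambda\rho=\varepsilon/4$, so the returned control satisfies $\mathcal G(u)\le3\varepsilon/4$. If $\mathcal D(u)>\varepsilon/8$, then (3.7) gives
$$\mathcal G(u)\le6\mathcal D(u),\qquad \mathcal J(\mathcal Su)\le\mathcal J(u)-\tfrac14\mathcal D(u).$$
In that case $\mathcal G(u)>\varepsilon/32$ and $\mathcal G(\mathcal Su)\le\frac{23}{24}\mathcal G(u)$. The initial gap is at most $4\Lambda$, which bounds the number of iterations as claimed. Each iteration solves BSDEs of total dimension $2|I|$, and (3.1) concludes the proof. □

**Remark 3.5.** Suppose that information arrives only at $N$ dates. Then (3.4) is a pathwise ODE between these dates, and each of its components costs $N$ conditional expectations. The number of conditional expectations per date is thus polylogarithmic in $1/\varepsilon$. It depends neither on $N$ nor on the number of scenarios.

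## 4 Application: several storages and hard state constraints

### 4.1 States of dimension $d$

Let now $X,u\in\mathbb R^d$ and $T=1$, with the same measurability conventions. We make the following assumption.

**(Sm)** We have $l=f+l^0$ and $\Psi=F+\Psi^0$. The functions $f_t(x,u)-\frac\mu2|u|^2$ and $F$ are convex, where $\mu>0$. The gradients of $f_t$ and $F$ are $K$-Lipschitz. We put $\kappa:=K/\mu$.

The nonsmooth part is of one of two types.

**(Sep)** The set $\mathcal U_t$ is a product of intervals as in Section 2, each contained in $[-1,1]$. Moreover
$$l_t^0=\sum_{i=1}^dl_t^i(x_i,u_i),\qquad\Psi^0=\sum_{i=1}^d\Psi^i(x_i),$$
where each pair $(l^i,\Psi^i)$ satisfies **(Conv)** and **(Cpl)**. For $|x|_\infty\le9$, the functions $l_t$ and $\Psi$ are bounded in absolute value by $\Lambda\geq 1$ and are $\Lambda$-Lipschitz in $x$.

**(Pol)** Controls are square integrable and unconstrained. For fixed vectors $\nu_1,\dots,\nu_n\in\mathbb R^d$,
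$$l_t^0=\sum_{i=1}^nk_t^i(\nu_i\cdot x),\qquad\Psi^0=\sum_{i=1}^n\Psi^i(\nu_i\cdot x),$$
with convex random functions $k_t^i$ and $\Psi^i$. The functions $l_t$ and $\Psi$ are nonnegative and $\Lambda$-Lipschitz in $x$ everywhere, with $\Lambda\ge1$. The quantities $l_t(0,0)$, $\Psi(0)$ and $\sup_x|\nabla_uf_t(x,0)|$ are at most $\Lambda$. In this case we set $\beta=0$.

**Theorem 4.1.** *Suppose that **(Sm)** holds, together with **(Sep)** or **(Pol)**. For $\varepsilon\in(0,1]$, corridor steps along $R$ fixed directions produce an $\varepsilon$-optimal control with BSDEs of total dimension at most*
$$
C\,R^2\,\Gamma\,\kappa\,(\beta+\kappa)\,\log^3(\Xi/\varepsilon),\qquad\Xi:=2+\Lambda+K+\mu^{-1}+\beta+R+\Gamma .
$$
*Under **(Sep)**, $R=d$ and $\Gamma=1$. Under **(Pol)**, the numbers $R$ and $\Gamma\ge1$ depend only on $d$ and on the vectors $\nu_i$.*

The algorithm and the proof are in Section 5.3. The size of the nonsmooth terms enters only through the logarithm. Under **(Pol)**, $R$ may be exponential in $d$.

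### 4.2 Almost sure state constraints

Let $\mathcal K=\{x:\nu_i\cdot x\le1,\ i=1,\dots,n\}$ be a bounded polytope. It contains the initial state $0$ in its interior.

**Corollary 4.2.** *Suppose that $0\in\mathcal U_t$ for all $t$, and that one of the following holds:*

* *$d=1$ and the assumptions of Theorem 3.4 are satisfied;*
* ***(Sm)** and **(Sep)** hold, and each $\nu_i$ is a multiple of a coordinate vector;*
* ***(Sm)** and **(Pol)** hold, with the vectors $\nu_i$ that define $\mathcal K$.*

*Then, for $\varepsilon\in(0,1]$, one can compute a control whose state almost surely stays in $\mathcal K$ at all times, and which is $\varepsilon$-optimal among such controls. The bound of Theorem 3.4 or 4.1 applies, with $\Lambda$ replaced inside the logarithm by a fixed polynomial in $\Lambda$, $1/\varepsilon$, $\sum_i|\nu_i|$, $\operatorname{diam}\mathcal K$ and, under **(Pol)**, $1/\mu$.*

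This is proved in Section 5.4.

### 4.3 A fleet of batteries

In the balancing model of [GG22, Section 4], $d$ batteries interact through the cost
$$
f_t(u)=\frac{\mu_0}{2d}\sum_{i=1}^du_i^2+\mathcal L\Big(\frac1d\sum_{i=1}^du_i+\xi_t\Big),
$$
where $\xi$ is a bounded random imbalance and $0\le\mathcal L''\le\bar\lambda$. We take the energy delivered by each battery as its state and put all other costs into $l^0$ and $\Psi^0$. Then **(Sm)** holds with $\kappa=1+\bar\lambda/\mu_0$, independently of $d$.

Each battery may now have its own power limits, capacity, interior initial charge and convex nonsmooth wear cost. Suppose that these data are bounded uniformly in $d$, with initial charges bounded away from the limits. Corollary 4.2 then gives an $\varepsilon$-optimal control that respects every limit, using BSDEs of total dimension $O(d^2\log^3(d/\varepsilon))$. The batteries need not be identical.

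## 5 Proofs

### 5.1 Proof of Proposition 3.2

We treat the upper sign and omit it; the lower sign is symmetric.

The driver of (3.4) is bounded at $V=0$ and uniformly Lipschitz in $V$. For large $\lambda$, the Picard map is therefore a contraction for the norm $\operatorname{ess\,sup}\sup_te^{\lambda t}|V_t|_\infty$. This gives existence and uniqueness. Each minimum is that of a continuous function over a compact interval, with predictable data. Hence its value $H_t^j$ and its smallest minimizer are predictable.

Let $v$ be any mesh strategy. Its law $p$ is adapted and Lipschitz in time, and $V+\int_0^\cdot H_s\,\mathrm ds$ is a bounded martingale. Integration by parts in $\langle p_t,V_t\rangle$ gives
$$
\mathcal C(v)-\mathbb E\langle\pi,V_0\rangle=\mathbb E\int_0^1\sum_jp_t^j\Big[\phi_t(g_j,v_t^j)+A_j^{v_t^j}V_{t-}-H_t^j\Big]\mathrm dt .
$$
The right-hand side is nonnegative, and it vanishes for the minimizing strategy.

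For that strategy, $\Delta_t$ is a convex combination of points of $\mathcal V_t$, so $u+\Delta\in\mathcal A$. Taking $\varphi=g$ in (3.3) gives
$$\int_0^t\Delta_s\,\mathrm ds=\langle p_t,g\rangle-\langle\pi,g\rangle.$$
By **(Bd)**, the bound $\langle\pi,g\rangle\le2\rho$ and Jensen's inequality,
$$
\phi_t\Big(\int_0^t\Delta_s\,\mathrm ds,\Delta_t\Big)\le\phi_t(\langle p_t,g\rangle,\Delta_t)+2\Lambda\rho\le\sum_jp_t^j\phi_t(g_j,v_t^j)+2\Lambda\rho .
$$
The terminal cost satisfies the same estimate. Adding the two proves (3.5). □

### 5.2 Proof of Theorem 3.3

The assumptions are invariant under $(x,u)\mapsto(-x,-u)$, so we treat the upper sign and omit it.

We first construct a flow of probabilities on all of $\mathbb Z$ whose mean is exactly a quarter of a slightly shifted deviation. We then show that this flow is concentrated, and restrict it to $I$. The whole argument is pathwise. Every process is a measurable function of continuous adapted processes and of $u_t'-u_t$, and so is predictable.

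**Step 1: splitting the velocity.** Let $\rho':=4\sum_{j\in\mathbb Z}q_0^jg_j$. By (3.2), $\rho'\in[4\rho,5\rho]$. Put
$$
\zeta_t:=(Z_t)_++\rho'\in[4\rho,5/2],\qquad\dot\zeta_t=(u_t'-u_t)\mathbf 1_{\{Z_t>0\}}\in\mathcal V_t .
$$
Let $b_t$ be the projection of $\dot\zeta_t/\zeta_t$ on $[-\beta,\beta]$, and let $w_t:=\dot\zeta_t-b_t\zeta_t$.

Both $b\zeta$ and $w$ lie between $0$ and $\dot\zeta$. When $w\ne0$, we have $b=\beta\operatorname{sgn}(w)$. Therefore **(Cpl)** gives
$$
\phi_t(\zeta,b\zeta)+\phi_t(0,w)\le\phi_t(\zeta,\dot\zeta). \tag{5.1}
$$
When $w=0$ this is an equality, since $\phi_t(0,0)=0$.

**Step 2: a flow with mean $\zeta/4$.** Define the rates
$$\lambda_t^\uparrow:=\frac{(b_t)_+}{e^\delta-1},\qquad\lambda_t^\downarrow:=\frac{(b_t)_-}{1-e^{-\delta}}.$$
On an auxiliary probability space, take independent variables $N_0,N^\uparrow,N^\downarrow$. The first has law $q_0$, and the others are Poisson with means $\int_0^t\lambda^\uparrow$ and $\int_0^t\lambda^\downarrow$. Let $q_t$ be the law of $N_0+N^\uparrow-N^\downarrow$. Then
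$$
\dot q^j=\lambda^\uparrow(q^{j-1}-q^j)+\lambda^\downarrow(q^{j+1}-q^j),\qquad\tfrac12q^j\le q^{j+1}\le2q^j. \tag{5.2}
$$
The inequalities hold for $q_0$ and are preserved by convolution. The mean $m_t:=\langle q_t,g\rangle$ satisfies $\dot m=bm$ and $m_0=\rho'/4$.

Put $r_t:=\zeta_t/(4m_t)$. Then $r_0=1$ and $\dot r=w/(4m)$. Let $(\chi_k)_{k\in\mathbb Z}$ be the piecewise affine hat functions on the nodes $e^{\delta k}$. They satisfy $\sum_k\chi_k(r)=1$ and $\sum_ke^{\delta k}\chi_k(r)=r$. Define
$$
\hat p_t^j:=\sum_k\chi_k(r_t)\,q_t^{j-k}.
$$
This is a probability on $\mathbb Z$, with $\hat p_0=q_0$ and $\langle\hat p_t,g\rangle=r_tm_t=\zeta_t/4$.

The part $w$ of the velocity enters $\hat p_t$ only through the current value of $r_t$. For this reason its oscillations cause no cumulative spreading.

**Step 3: the velocities of the flow.** Let $k=k_t$ be the integer with $e^{\delta k}\le r<e^{\delta(k+1)}$. Put $k'=k$ if $w\ge0$, and $k'=k+1$ otherwise. Define
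$$
\sigma^j:=\frac{g_j}{\zeta},\qquad\theta^j:=\frac{g_{j-k'}\,q^{j-k'}}{4m\,\hat p^j},\qquad\hat v^j:=\sigma^j\,b\zeta+\theta^jw .
$$
We claim that $(\hat p,\hat v)$ satisfies the differential equation in (3.3) on $\mathbb Z$.

At almost every time, either $r$ is not a node or $\dot r=0$. Differentiating $\hat p$ thus gives, almost everywhere,
$$
\dot{\hat p}^j=\lambda^\uparrow(\hat p^{j-1}-\hat p^j)+\lambda^\downarrow(\hat p^{j+1}-\hat p^j)+\Phi^{j-1}-\Phi^j,
$$
where
$$
\Phi^j:=\frac{\dot r\,q^{j-k}}{e^{\delta k}(e^\delta-1)}=\frac{w\,g_{j-k}\,q^{j-k}}{4m\,(g_{j+1}-g_j)} .
$$
The first two terms are generated by the velocities $bg_j=\sigma^jb\zeta$. The quantity $\Phi^j$ is a signed flux from $j$ to $j+1$, and
$$
\Phi^j=\frac{\hat p^j\theta^jw}{g_{j+1}-g_j}\quad\text{if }w\ge0,\qquad\Phi^j=\frac{\hat p^{j+1}\theta^{j+1}w}{g_{j+1}-g_j}\quad\text{if }w<0.
$$
In both cases it is the flux generated by the velocities $\theta^jw$. Since $b$ and $w$ never have opposite signs, the two sets of jump rates add. This proves the claim.

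By (5.2), $q^{j-k'}\le2\hat p^j$. Also $g_{j-k'}/(4m)=\sigma^j\,re^{-\delta k'}\le e^\delta\sigma^j$. We obtain
$$
\sum_j\hat p^j\sigma^j=\sum_j\hat p^j\theta^j=\frac14,\qquad0\le\theta^j\le2e^\delta\sigma^j. \tag{5.3}
$$
It follows that $|\hat v^j|\le2e^\delta\sigma^j|\dot\zeta|\le e^\delta g_j/\rho$. Both cells adjacent to $g_j$ have length at least $\delta e^{-\delta}g_j$. Every jump rate is therefore at most $2/(\rho\delta)$.

**Step 4: concentration.** Call $j$ *good* at time $t$ if $\frac15\le\sigma_t^j\le\frac3{10}$, and *bad* otherwise. We show that
$$
\sum_{j\text{ bad}}\hat p_t^j\,(1+4\sigma_t^j)\le\frac{\rho^2\delta}{16}. \tag{5.4}
$$

Write $\mathsf E$ for expectation on the auxiliary space. Let $W$ be the variable $4\sigma_t^j$ with $j$ drawn from $\hat p_t$. It can be represented as a product of three independent factors,
$$
W=\frac{e^{\delta N_0}}{\mathsf Ee^{\delta N_0}}\cdot\exp\Big(\delta(N^\uparrow-N^\downarrow)-\int_0^tb\Big)\cdot\frac{e^{\delta N'}}{r_t},
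$$
where $N'\in\{k,k+1\}$ has law $(\chi_i(r_t))_i$. Let $\alpha=\pm a$, and note that $a\ge1$ and $a\delta\le1/4$. We bound the moment of order $\alpha$ of each factor.

For the first factor, (3.2) and Jensen's inequality give the bound $(5/4)^2$. The third factor lies in $[e^{-\delta},e^\delta]$, so its moment is at most $e^{1/4}$. The logarithm of the moment of the second factor is
$$
\int_0^t\Big\{\lambda_s^\uparrow\big[e^{\alpha\delta}-1-\alpha(e^\delta-1)\big]+\lambda_s^\downarrow\big[e^{-\alpha\delta}-1-\alpha(e^{-\delta}-1)\big]\Big\}\mathrm ds .
$$
Since $0\le e^x-1-x\le x^2$ for $|x|\le1$, each square bracket is at most $2a^2\delta^2$. Moreover $\lambda^\uparrow+\lambda^\downarrow\le2\beta/\delta$. The integral is thus at most $4\beta a^2\delta\le a/12$, and
$$\mathsf EW^{\pm a}\le3e^{a/12}.$$

An index is bad when $W>6/5$ or $W<4/5$. By Markov's inequality and $\log(6/5)\ge1/6$, the left-hand side of (5.4) is at most
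$$
2\,(6/5)^{1-a}\,\mathsf EW^a+2\,(4/5)^a\,\mathsf EW^{-a}\le14\,e^{-a/12}.
$$
Finally, $ae^{-a/24}\le9$, so (3.1) gives
$$
14\,e^{-a/12}/\delta\le14\cdot48\cdot9\,(1+\beta)\,e^{-a/24}=0.06048\,\rho^2 .
$$
This proves (5.4).

**Step 5: restriction to the mesh.** We have $e^\delta\le1.03$. A good index satisfies $0.8\rho\le g_j\le0.75$, so it belongs to $I$ together with both its neighbours. By (5.3), it also satisfies
$$
\sigma^j+\theta^j\le0.3\,(1+2e^\delta)\le1. \tag{5.5}
$$
Hence $\hat v^j$ lies between $0$ and $\dot\zeta$, and so belongs to $\mathcal V_t$. Consequently
$$v_t^j:=\hat v_t^j\,\mathbf 1_{\{j\text{ good at }t\}},\qquad j\in I,$$
is a mesh strategy. Let $p$ be its law. Extend $v$ and $p$ by zero to $\mathbb Z$.

The generators of $p$ and $\hat p$ differ only at bad nodes, and the evolution defined by a Markov generator contracts the $\ell^1$ norm. In addition, $\|\pi-q_0\|_1=2q_0(\mathbb Z\setminus I)$, and all indices outside $I$ are bad. Duhamel's formula, the bound on the jump rates and (5.4) give
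$$
\|p_t-\hat p_t\|_1\le\Big(2+\frac4{\rho\delta}\Big)\frac{\rho^2\delta}{16}\le\frac{5\rho}{16}. \tag{5.6}
$$

**Step 6: the cost.** We have the identity
$$(g_j,\hat v^j)=\sigma^j(\zeta,b\zeta)+\theta^j(0,w).$$
For good $j$, convexity, (5.5) and $\phi_t(0,0)=0$ imply
$$
\phi_t(g_j,\hat v^j)\le\sigma^j\phi_t(\zeta,b\zeta)+\theta^j\phi_t(0,w).
$$
By **(Bd)**, all the values of $\phi_t$ used below are at most $2\Lambda$ in absolute value. Using (5.3), we get
$$
\sum_{j\in I}p^j\phi_t(g_j,v^j)\le\frac{\phi_t(\zeta,b\zeta)+\phi_t(0,w)}4+2\Lambda\sum_{j\text{ bad}}\hat p^j(1+\sigma^j+\theta^j)+2\Lambda\|p-\hat p\|_1 .
$$
Now $\sigma^j+\theta^j\le4\sigma^j$. By (5.1), (5.4) and (5.6), and then by $\rho'\le5\rho$,
$$
\sum_{j\in I}p^j\phi_t(g_j,v^j)\le\tfrac14\phi_t(\zeta,\dot\zeta)+\tfrac34\Lambda\rho\le\tfrac14\phi_t(Z_+,\dot\zeta)+2\Lambda\rho .
$$
For the terminal cost, $\psi(g_j)\le\sigma^j\psi(\zeta_1)$ at good nodes. The same computation yields
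$$\sum_jp_1^j\psi(g_j)\le\tfrac14\psi((Z_1)_+)+2\Lambda\rho.$$
Integrating in time and taking expectations proves (3.6). □

### 5.3 Proof of Theorem 4.1

**Step 1: bounded controls.** Under **(Sep)**, put $U=1$. Under **(Pol)**, put $U=\max(1,6\Lambda/\mu)$. In the latter case, $|u|>U$ implies
$$l_t(x,u)-l_t(x,0)\ge\tfrac\mu2|u|^2-\Lambda|u|\ge2\Lambda|u|.$$
Replacing $u$ by $u\mathbf 1_{\{|u|\le U\}}$ moves the state by at most $\int_0^1|u|\mathbf 1_{\{|u|>U\}}\mathrm dt$. This displacement costs at most $2\Lambda$ times that amount. The truncation therefore does not increase $\mathcal J$, and we may restrict attention to controls with $|u|\le U$.

**Step 2: the directions.** We choose unit vectors $e_1,\dots,e_R$ and a $\sqrt\Gamma$-Lipschitz map $c=(c_r):\mathbb R^d\to\mathbb R^R$, with $\Gamma\ge1$, such that
$$c(0)=0,\qquad z=\sum_rc_r(z)e_r .$$
Under **(Sep)**, take the canonical basis and the coordinates.

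Under **(Pol)**, the hyperplanes $\nu_i^\perp$ and the coordinate hyperplanes cut $\mathbb R^d$ into pointed polyhedral cones. Take a barycentric subdivision of this fan into simplicial cones, and let the $e_r$ be the unit generators of its rays. Let $c_r(z)\ge0$ be the coordinates of $z$ in a simplicial cone that contains it, with $c_r(z)=0$ for the other rays. The map $c$ is continuous and piecewise linear, hence Lipschitz. Each cone lies on one side of each hyperplane. So for fixed $i$ and $z$, no two of the numbers $c_r(z)\,\nu_i\cdot e_r$ have opposite signs.

**Step 3: splitting a deviation.** Let $u,u'$ be admissible, and truncated under **(Pol)**. Put $z=u'-u$ and $Z=X^{u'}-X^u$. Let $z^r$ be the left derivative of $t\mapsto c_r(Z_t)$, set to zero where it does not exist. It is predictable and bounded by $2U\sqrt\Gamma$. Almost everywhere,
$$\sum_rz^re_r=z,\qquad\sum_r|z^r|^2\le\Gamma|z|^2.$$
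With $\vartheta:=1/(3\kappa\Gamma)$, we claim that
$$
\sum_r\big[\mathcal J(u+\vartheta z^re_r)-\mathcal J(u)\big]\le\vartheta\big[\mathcal J(u')-\mathcal J(u)\big]. \tag{5.7}
$$
We check this path by path, separately for the two parts of the cost.

For the smooth part, let $\mathsf F(u)=\int_0^1f_t(X_t^u,u_t)\,\mathrm dt+F(X_1^u)$, and let $\|\cdot\|$ be the norm of $L^2(0,1)$. Since $|X_t^y|\le\|y\|$, assumption **(Sm)** gives
$$
\tfrac\mu2\|y\|^2\le\mathsf F(u+y)-\mathsf F(u)-\mathsf F'(u)y\le\tfrac{3K}2\|y\|^2 .
$$
The smooth part of the left-hand side of (5.7) is thus at most
$$
\vartheta\,\mathsf F'(u)z+\tfrac{3K}2\vartheta^2\Gamma\|z\|^2=\vartheta\big[\mathsf F'(u)z+\tfrac\mu2\|z\|^2\big]\le\vartheta\big[\mathsf F(u')-\mathsf F(u)\big].
$$

Under **(Sep)**, the inequality for the nonsmooth part follows from the convexity of each $l^i$ and $\Psi^i$. Under **(Pol)**, we use the following fact. If $k$ is convex and the numbers $s_r$ share a sign and have sum $s$, then
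$$\sum_r[k(y+\vartheta s_r)-k(y)]\le\vartheta[k(y+s)-k(y)].$$
For $s\ne0$, this follows by writing $\vartheta s_r$ as the fraction $\vartheta s_r/s$ of $s$; for $s=0$ it is trivial. We apply it to $k_t^i$ and $\Psi^i$, with $s_r=c_r(Z_t)\,\nu_i\cdot e_r$. This proves (5.7).

**Step 4: the iteration.** For each $r$, consider the scalar problem $v\mapsto\mathcal J(u+ve_r)$ with constraints $|v_t|\le2U$ and $u_t+v_te_r\in\mathcal U_t$. It satisfies **(Conv)**. By Section 2.2 it satisfies **(Cpl)** with constant $\beta+\kappa$. After normalization, it satisfies **(Bd)** with a constant $\Lambda'\le\Xi^C$. The control $\vartheta z^r$ is admissible for it.

Let $v^r$ be the result of one corridor step for this problem, started from $v=0$. By (3.8),
$$
\mathcal J(u+v^re_r)-\mathcal J(u)\le\tfrac18\big[\mathcal J(u+\vartheta z^re_r)-\mathcal J(u)\big]+8\Lambda'\rho .
$$
The next iterate is $u^{\rm new}:=u+\frac1R\sum_rv^re_r$, truncated as in Step 1 under **(Pol)**. By convexity and (5.7), and after taking the infimum over $u'$,
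$$
\mathcal G(u^{\rm new})\le\Big(1-\frac\vartheta{8R}\Big)\mathcal G(u)+8\Lambda'\rho .
$$
Start from any admissible control under **(Sep)**, and from $0$ under **(Pol)**. The initial gap is at most $4\Lambda$. With $\rho=\vartheta\varepsilon/(128R\Lambda')$, the gap is at most $\varepsilon$ after $\lceil(8R/\vartheta)\log(8\Lambda/\varepsilon)\rceil$ iterations. Each iteration solves $2R$ systems of dimension $|I|\le C(\beta+\kappa)\log^2(\Xi/\varepsilon)$. □

### 5.4 Proof of Corollary 4.2

**Step 1: a priori bounds.** In the first two cases, add $\Lambda$ to $l$ and $\Psi$, so that they are nonnegative along admissible trajectories, and put $\Lambda_0=2\Lambda$. Under **(Pol)**, put $\Lambda_0=\Lambda(1+\operatorname{diam}\mathcal K)$. In all cases, $l_t(x,0)$ and $\Psi(x)$ are at most $\Lambda_0$ at the reachable points of $\mathcal K$.

Every admissible control with $\mathcal J(u)\le2\Lambda_0+1$ satisfies
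$$\mathbb E\int_0^1\sum_i|\nu_i\cdot u_t|^2\,\mathrm dt\le\mathcal E.$$
In the first two cases we may take $\mathcal E=\sum_i|\nu_i|^2$. Under **(Pol)** we have $l_t\ge\frac\mu4|u|^2-\Lambda^2/\mu$, so we may take
$$\mathcal E=\frac4\mu\Big(2\Lambda_0+1+\frac{\Lambda^2}\mu\Big)\sum_i|\nu_i|^2.$$

**Step 2: penalization.** Set $\gamma=\varepsilon/(8\Lambda_0)$ and $\Pi=\frac94(2\Lambda_0+1)\,\mathcal E\,\gamma^{-5}$. Define
$$
\mathcal J_\Pi(u):=\mathcal J(u)+\Pi\,\mathbb E\int_0^1\sum_iy_t^i\,\mathrm dt,\qquad y_t^i:=(\nu_i\cdot X_t^u-1)_+ .
$$
This problem satisfies the same assumptions as the original one, with the same $\beta$ and $\kappa$, and with a polynomially larger $\Lambda$. Use Theorem 3.4 or 4.1 to compute an $(\varepsilon/2)$-optimal control $u$ for it.

Let $\mathcal J_{\mathcal K}^*$ be the infimum of $\mathcal J$ under the state constraint. The zero control is feasible, so
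$$
\mathcal J(u)\le\mathcal J_\Pi(u)\le\mathcal J_{\mathcal K}^*+\varepsilon/2\le2\Lambda_0+1 .
$$

**Step 3: restoring feasibility.** Let $\tau$ be the first time at which $\max_iy_t^i$ reaches $\gamma$, with $\tau=\infty$ if this never happens. Put
$$\tilde u_t:=\frac{u_t}{1+\gamma}\,\mathbf 1_{\{t\le\tau\}}.$$
This control is admissible because $0\in\mathcal U_t$, and its state stays in $\mathcal K$.

On $\{\tau\le1\}$, the chain rule applied to $(y^i)^{3/2}$ gives
$$\tfrac23\gamma^{3/2}\le\int_0^1\sum_i(y_t^i)^{1/2}\,|\nu_i\cdot u_t|\,\mathrm dt.$$
By the Cauchy–Schwarz inequality,
$$
\mathbb P(\tau\le1)\le\tfrac32\gamma^{-3/2}\big((2\Lambda_0+1)\mathcal E/\Pi\big)^{1/2}=\gamma .
$$
Convexity gives $\mathcal J(u/(1+\gamma))\le\mathcal J(u)+2\Lambda_0\gamma$. Since the costs are nonnegative, stopping at $\tau$ adds at most $2\Lambda_0\mathbb P(\tau\le1)$. Hence
$$\mathcal J(\tilde u)\le\mathcal J(u)+4\Lambda_0\gamma\le\mathcal J_{\mathcal K}^*+\varepsilon.\qquad\square$$

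## 6 Conclusion

For a scalar state with bounded controls and bounded coupling, convexity is enough to solve (1.1) with a polylogarithmic number of scalar backward equations, in any filtration. The steepness of the costs enters only through a logarithm. This is what allows hard state constraints to be enforced, for one storage and for the two multidimensional classes of Section 4.

Several questions remain open. We do not know whether **(Cpl)** can be removed, whether the exponent $3$ can be lowered, or whether strong convexity can be dispensed with when $d\ge2$. Controlled diffusions are not covered. The drivers in (3.4) have Lipschitz constants of order $1/(\rho\delta)$, so their time discretization and their approximation by regression need a separate study. Finally, the convergence is linear. For smooth, strongly convex, unconstrained problems, the Newton method of [GG22] remains asymptotically faster.
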